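# ON CONTIGUITY, DISTINCT DISTANCES AND THE ACCURACY OF KRIGING PREDICTORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The covariance function used for kriging is normally chosen after looking at the observations to which the kriging weights are then applied. We ask how much accuracy can be lost in this way if the estimated Gaussian distribution stays within a fixed distance of the true one, in a metric that characterises contiguity. We consider a Matérn field observed at $n$ points of a lattice in $\mathbb R^d$ and predicted at an omitted interior lattice point. Over stationary estimators the largest relative loss does not tend to zero. Over isotropic estimators it tends to zero if and only if the squared distances in the design, in lattice units and rounded down to integers, take $o(n)$ values. Its exact order is $1$ on the line and for almost every planar lattice, $(\log n)^{-1/2}$ for rational planar lattices such as the square grid, and $n^{2/d-1}$ for every lattice in dimension $d\ge3$. In particular, the theorem of Putter & Young (2001) that contiguity implies asymptotic efficiency is false in general.

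*Mathematics Subject Classification.* Primary 62M20, Secondary 60G15, 60G60, 52C10.

*Key words and phrases.* Contiguity, covariance function estimation, distinct distances, isotropy, kriging, quadratic forms.

## 1. INTRODUCTION

Kriging predicts a random field $Z$ at a site $x_0$ by a weighted average of observations $Z(x_1),\dots,Z(x_n)$. The weights minimise the mean squared error under the covariance function $C$ of the field. As $C$ is rarely known, they are usually computed from an estimate $\hat C_n$. Following Putter & Young (2001), we speak of the *theoretical* and the *estimating* kriging predictor. The observations enter the latter twice, first to select $\hat C_n$ and then to be averaged. The selection is often informal, so one would like a guarantee that depends only on how close $\hat C_n$ is to $C$.

Most earlier work belongs to one of two groups. In the first, the wrong covariance function is non-random. Cleveland (1971) bounds the loss in terms of the ratio of the spectral densities. Stein (1988) shows that the loss vanishes asymptotically for equivalent Gaussian measures, and Kirchner & Bolin (2022) give necessary and sufficient conditions for uniform asymptotic optimality.

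The second group concerns estimators in parametric models. Zimmerman & Cressie (1992) study the resulting prediction error, and Kaufman & Shaby (2013) and Castruccio (2026) treat likelihood methods under infill asymptotics. Closer in spirit to the present paper, Stephenson et al. (2022) search numerically, for a given data set, for a covariance function that resembles the fitted one but changes the prediction.

Putter & Young (2001) proposed a principle covering all estimators at once. Their Theorem 2.1 states that, provided the kriging variance tends to zero, the estimating predictor is asymptotically efficient whenever the true and estimated distributions of $(Z(x_0),\dots,Z(x_n))$ are almost surely contiguous. The proof deals with a non-random sequence and then applies the conclusion to each realisation of $\hat C_n$. This leaves out the dependence between the weights and the observations, and it raises a question that we have not seen asked. How far can a contiguous estimator move the kriging predictor by looking at the data?

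We answer this for Matérn fields observed on a lattice and predicted at an omitted interior lattice point. Infill, increasing domain and mixed asymptotics are treated together. A non-random contiguous error causes a relative loss $O(1/n)$. For data-dependent estimators the largest loss has the following exact order.

| Estimator | Lattice | Largest relative loss |
|---|---|---|
| stationary | any | $1$ |
| isotropic | $d=1$ | $1$ |
| isotropic | $d=2$, Diophantine | $1$ |
| isotropic | $d=2$, rational | $(\log n)^{-1/2}$ |
| isotropic | $d\ge3$, any | $n^{2/d-1}$ |

Thus the principle fails for stationary estimators. For isotropic estimators it holds in three or more dimensions, while in the plane it depends on the arithmetic of the grid.

The reason is roughly this. Each direction in which the estimator can vary moves the predictor by about $n^{-1/2}$ standard errors. If there are $p$ such directions, the data can be used to align their signs, and the loss is $p/n$. For an isotropic estimator, $p$ is the number of distances in the design that a positive definite function can tell apart. The values $n/\sqrt{\log n}$ and $n^{2/d}$ are the numbers of distinct distances in square and cubic grids, familiar from Erdős (1946). A general lattice in dimension $d\ge3$ has many more distances, but positive definiteness prevents the estimator from using them.

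Section 2 states the results, including a criterion for efficiency that is valid for every lattice, and treats spectral error bounds on irregular designs. Sections 3 and 4 contain the upper and lower bounds for lattices. Section 5 gives examples, and Section 6 concerns the reported prediction error.

Two limitations should be noted. Our inefficient estimators are constructed with knowledge of $C$. They show what contiguity can guarantee, and they say nothing against any particular method such as maximum likelihood. Also, some planar lattices, forming a null set, are neither rational nor Diophantine. Our criterion applies to them, but we do not decide whether they satisfy it.

## 2. WORST-CASE EFFICIENCY OF THE ESTIMATING KRIGING PREDICTOR

Let $Z$ be a mean zero stationary Gaussian field on $\mathbb R^d$ with
$$C(x)=\int e^{i\omega\cdot x}f(\omega)\,d\omega,\qquad f(\omega)=(\theta^2+|\omega|^2)^{-s},\qquad s>d/2,\quad 0<\theta\le\theta_1. \tag{2.1}$$
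Let $X=\{x_0,\dots,x_n\}$, with $x_0=0$, and let $\Sigma$ be the covariance matrix of $Z$ on $X$. We write $\mathcal Z_n$ for the ordinary kriging predictor of $Z(x_0)$ from the other sites, and $v_n$ for its mean squared error. Primes and hats denote the same objects computed from another covariance function $C'$ or from an estimator $\hat C_n$.

By a *lattice design* we mean that
$$X=\Gamma\cap mD,\qquad \theta\ge\theta_0/m,\qquad m=1,2,\dots \tag{2.2}$$
Here $\Gamma$ is a lattice, $D$ is a bounded convex neighbourhood of the origin, $\theta_0>0$, and $\theta$ may depend on $m$. Thus $n\asymp m^d$. A fixed Matérn field observed on a grid of spacing $h$ takes this form after rescaling, with $\theta$ proportional to $h$. Infill asymptotics corresponds to $\theta\asymp1/m$ and increasing domain asymptotics to $\theta\asymp1$.

The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for large $n$, with constants that may depend on the fixed quantities in the hypotheses, but not on $n$ or $\theta$.

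If $\lambda_0,\dots,\lambda_n$ are the eigenvalues of $\Sigma^{-1}(\Sigma'-\Sigma)$, put
$$\varrho_n(C')^2=\sum_{i=0}^n\log^2(1+\lambda_i).$$
By Lemma 3.2 of Putter & Young (2001), the two sequences of Gaussian distributions are contiguous if and only if $\varrho_n$ stays bounded. We measure the loss of an estimator by
$$L_n=E(\hat{\mathcal Z}_n-\mathcal Z_n)^2/v_n .$$
If $L_n\to0$, then
$$E(\hat{\mathcal Z}_n-Z(x_0))^2/v_n\to1, \tag{2.3}$$
which is asymptotic efficiency. If $\hat C_n$ depends on the data only through contrasts, as all our constructions do, then $\hat{\mathcal Z}_n-\mathcal Z_n$ is independent of $\mathcal Z_n-Z(x_0)$. The ratio in (2.3) then equals $1+L_n$.

**Definition 2.1.** For $K>0$, $W_n^{\rm st}(K)$ is the supremum of $L_n$ over all estimators whose values are continuous stationary covariance functions on $\mathbb R^d$ with $\varrho_n\le K$. The same supremum over isotropic estimators is denoted by $W_n^{\rm iso}(K)$.

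Let $N(r)$ be the number of distinct integers $\lfloor|x|^2\rfloor$ with $x\in\Gamma$ and $|x|\le r$.

**Theorem 2.1.** *For a lattice design the following are equivalent.*

(a) $N(r)=o(r^d)$ *as* $r\to\infty$.

(b) $W_n^{\rm iso}(K)\to0$ *for every* $K$.

(c) $(\hat{\mathcal Z}_n-\mathcal Z_n)/v_n^{1/2}\to0$ *in probability for every isotropic estimator with $\varrho_n(\hat C_n)$ bounded in probability.*

*If they fail, then for every $K>0$ there is an isotropic estimator with $\varrho_n(\hat C_n)\le K$ for all samples that violates both (2.3) and the conclusion of* (c).

Almost surely contiguous estimators are among those covered by (c).

In a basis of a planar lattice, $|x|^2$ is proportional to $k_1^2+\alpha_1k_1k_2+\alpha_2k_2^2$. We call the lattice *rational* if $\alpha_1,\alpha_2\in\mathbb Q$. We call it *Diophantine* if, for some $\nu$, we have $|q\alpha_1-p_1|+|q\alpha_2-p_2|\ge q^{-\nu}$ for all integers $p_1,p_2$ and $q\ge2$. Almost every planar lattice is Diophantine.

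**Theorem 2.2.** *For a lattice design and every $K>0$, we have $W_n^{\rm st}(K)\asymp1$ and*
$$W_n^{\rm iso}(K)\asymp\begin{cases}1,& d=1,\text{ or } d=2\text{ and }\Gamma\text{ is Diophantine},\\ (\log n)^{-1/2},& d=2\text{ and }\Gamma\text{ is rational},\\ n^{2/d-1},& d\ge3.\end{cases}$$
*For non-random stationary $C'$ with $\varrho_n(C')\le K$, we have $L_n\lesssim1/n$.*

Lemma 3.3 of Putter & Young (2001) derives contiguity for all designs from a uniform relative error $O(n^{-1/2})$ in the spectral density. The next result shows that this is exactly the rate at which efficiency is lost.

**Theorem 2.3.** *Let $0<\varepsilon\le1/2$, and consider estimators having a spectral density $\hat f_n$ with $|\hat f_n-f|\le\varepsilon f$ everywhere.*

(i) *For any sites, $L_n\le4n\varepsilon^2$.*

(ii) *Suppose that the sites are at mutual distances at least $a>0$, that $\max_i|x_i|\lesssim n^{1/d}$, and that $v_n\lesssim1$. Then one such estimator satisfies $E|\hat{\mathcal Z}_n-\mathcal Z_n|\gtrsim\varepsilon(nv_n)^{1/2}$, and hence $L_n\gtrsim n\varepsilon^2$.*

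We need some notation. On $\mathbb R^X$, $|y|$ is the Euclidean norm, $\langle y,y'\rangle=y^T\Sigma y'$, and $\|y\|^2=\langle y,y\rangle$. Let $\mathcal L$ be the space of $y$ with $y(0)=0$ and $\sum_xy(x)=0$, and let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\mathcal L$.

Define $b$ by $b^TZ=Z(0)-\mathcal Z_n$, so that $b(0)=1$, $Pb=0$ and $\|b\|^2=v_n$. Define the random vector $\xi\in\mathcal L$ by $\langle y,\xi\rangle=y^TZ$ for all $y\in\mathcal L$. It is standard Gaussian in $\mathcal L$ and is a function of the observed contrasts.

For symmetric $\Delta$, the operator $A=\Sigma^{-1}\Delta$ is self-adjoint, with Hilbert–Schmidt norm $\|A\|_2=(\operatorname{trace}A^2)^{1/2}$. If $\Delta=\Sigma'-\Sigma$ and $\varrho_n(C')\le K$, then $\|A\|_2\le Ke^K$ and $e^{-K}I\le I+A\le e^KI$. Conversely, $\varrho_n(C')\le2\|A\|_2$ when $\|A\|_2\le1/2$.

We write $\tilde y(\omega)=\sum_xy(x)e^{i\omega\cdot x}$ for a vector $y$. For an even function $g$ on $\mathbb R^d$, we define $\tilde g$ by $g(x)=\int e^{i\omega\cdot x}\tilde g(\omega)\,d\omega$.

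When the sites are $a$-separated, we fix a smooth radial $\psi$ supported in $|x|<a/2$, with $0\le\psi\le\psi(0)=1$ and $\tilde\psi\ge0$. A normalised self-convolution of a bump function will do. The matrix of $\psi$ on $X$ is the identity, and $\tilde\psi\lesssim f$. Hence
$$|y|\lesssim\|y\|,\qquad \|\Sigma^{-1}\Delta\|_2^2\lesssim\sum_{x,x'}\Delta(x,x')^2. \tag{2.4}$$

**Lemma 2.4.** *Let $A=\Sigma^{-1}(\Sigma'-\Sigma)$ satisfy $I+A\ge\lambda I$ with $\lambda>0$, and put $w=(I+PAP)^{-1}PAb$. Then $\mathcal Z_n'-\mathcal Z_n=\langle w,\xi\rangle$, $\|w\|\le\|Ab\|/\lambda$, and*
$$|\mathcal Z_n'-\mathcal Z_n-\langle Ab,\xi\rangle|\le\|Ab\|\,\|A\xi\|/\lambda. \tag{2.5}$$

*Proof.* The error vector under $C'$ is $b-w$, where $w\in\mathcal L$ solves $P(I+A)(b-w)=0$. This gives the formula for $w$ and the bound on its norm. For (2.5), use $(I+PAP)^{-1}\xi=\xi-(I+PAP)^{-1}PA\xi$. □

*Proof of Theorem 2.3.* Here $A$ has operator norm at most $\varepsilon$. Hence $|\hat{\mathcal Z}_n-\mathcal Z_n|\le2\varepsilon v_n^{1/2}\|\xi\|$, and (i) follows.

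For (ii), note that $v_n\asymp1$ and $|b|\lesssim1$ by (2.4). Choose $c>0$ with $c\tilde\psi\le f$, and put
$$G(\omega)=\sum_{x,x'}\xi(x)b(x')\cos(\omega\cdot(x-x')),\qquad \hat f_n=f+c\varepsilon\tilde\psi\operatorname{sign}G .$$
Then $\langle Ab,\xi\rangle=c\varepsilon\int|G|\tilde\psi$, while the right hand side of (2.5) has mean $O(\varepsilon^2n^{1/2})$. We may reduce $\varepsilon$ by a constant factor. As $G(\omega)$ is Gaussian, it therefore suffices to prove
$$\int(\operatorname{var}G(\omega))^{1/2}\tilde\psi(\omega)\,d\omega\gtrsim n^{1/2}. \tag{2.6}$$

Fix an integer $k\ge s$ and cut $\mathbb R^d$ into cubes of a fixed large side. Let $U$ consist of the $y\in\mathcal L$ whose restriction to each cube annihilates all polynomials of degree less than $k$. Given $\eta>0$, we can choose the side so that $\dim U\ge(1-\eta)n$.

For $y\in U$ and test functions $g$, the Bramble–Hilbert lemma on each cube gives $|\sum_xy(x)g(x)|\lesssim|y|\,\|\nabla^kg\|_{L^2}$. By duality, $\int|\tilde y|^2|\omega|^{-2k}d\omega\lesssim|y|^2$. Also $\int|\tilde y|^2(1+|\omega|^2)^{-s}d\omega\lesssim|y|^2$, because the corresponding covariance function decays exponentially and the sites are separated. Together these give $\|y\|\lesssim|y|$ on $U$.

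Let $e_j$ be the unit vector at $x_j$ and $\ell_j$ its Euclidean projection onto $U$, so that $\sum_{j\ge1}|e_j-\ell_j|^2\le\eta n$. Put $H(\omega)=\sum_{j\ge1}\cos(\omega\cdot x_j)\,\ell_j^TZ$. Then $\operatorname{var}H(\omega)\lesssim n$. Since $E(\xi\,\ell_j^TZ)=\ell_j$,
$$2\int\operatorname{cov}(G,H)\,\tilde\psi=\sum_{j\ge1}\ell_j^Ty_j,\qquad y_j(x)=\sum_{x'}b(x')\{\psi(x-x'-x_j)+\psi(x-x'+x_j)\}.$$
By separation, $|y_j|\le2|b|$. Moreover $y_j(x_j)=1+\sum_{x'}b(x')\psi(2x_j-x')$, and these last sums form a vector, indexed by $j$, of norm at most $|b|$. Therefore
$$\sum_{j\ge1}\ell_j^Ty_j\ge n-n^{1/2}|b|-2\eta^{1/2}n|b|\ge n/2$$
for small $\eta$ and large $n$. The Cauchy–Schwarz inequality for $\operatorname{cov}(G,H)$ now gives (2.6). □

## 3. CONDITIONS FOR EFFICIENCY

In this section and the next the design is a lattice design. Let $B(r)$ be the ball of radius $r$ about the origin. Multiplying $m$ by a constant, we may assume that $B(10)\subset D\subset B(r_D)$.

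Let $F$ be the spectral density of $Z$ on $\Gamma$. It is a constant multiple of the periodisation of $f$, and $\|y\|^2=\int_{\mathbb T}|\tilde y|^2F$, where $\mathbb T$ is the dual torus with normalised Haar measure. This formula extends $\|\cdot\|$ to summable sequences on $\Gamma$. We have
$$1\lesssim F\lesssim F(0)\asymp\theta^{-2s},\qquad C(0)\lesssim m^{2s-d},$$
and $F\lesssim1$ outside any fixed neighbourhood of $0$.

We first replace $b$ by a filter that can be translated within $X$.

**Lemma 3.1.** *We have $v_n\asymp1$. There is an even $\beta$ supported in $\Gamma\cap B(m)$, with $\beta(0)=1$ and $\sum_x\beta(x)=0$, such that*
$$\|\beta-b\|^2\lesssim1/n,\qquad \tilde\beta^2F\lesssim1,$$
*and $\tilde\beta\gtrsim1$ outside any fixed neighbourhood of $0$ in $\mathbb T$.*

*Proof.* Put $v_\infty=(\int1/F)^{-1}\asymp1$ and define $b_\infty$ by $\tilde b_\infty=v_\infty/F$. Then $b_\infty(0)=1$ and
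$$\|y\|^2=v_\infty+\|y-b_\infty\|^2\quad\text{whenever }y(0)=1. \tag{3.1}$$

Near the origin, $1/F$ is a multiple of $g/(1+gg_1)$, where $g=(\theta^2+|\omega|^2)^s$ and $g_1\ge0$ is smooth uniformly in $\theta$. Elsewhere $1/F$ is uniformly smooth. So $1/F$ is bounded, uniformly in $\theta$, in every Hölder space of order less than $2s$. As $s+d/2<2s$, it is bounded in the Sobolev space of order $s+d/2$. By Cauchy–Schwarz, the restriction $t$ of $b_\infty$ to $|x|>m$ satisfies $\sum|t(x)|\lesssim m^{-s}$.

Let $u$ be the uniform probability vector on $\Gamma\cap B(m)\setminus\{0\}$. Put $\gamma=v_\infty/F(0)-\tilde t(0)$, so that $|\gamma|\lesssim\theta^s$, and let
$$\beta=b_\infty-t-\gamma u .$$
Each of $\tilde b_\infty^2F$, $\tilde t^2F$ and $\gamma^2\tilde u^2F$ is bounded. Outside a fixed neighbourhood of $0$, both $\tilde t$ and $\tilde u$ tend to zero uniformly. This proves the claims about $\tilde\beta$.

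Finally, $\|t\|^2\le C(0)(\sum|t(x)|)^2\lesssim1/n$ and $\|\gamma u\|^2\le\gamma^2|u|^2\sup F\lesssim1/n$. By (3.1),
$$v_\infty\le v_n\le\|\beta\|^2\le v_\infty+O(1/n).$$
Since $\beta-b\in\mathcal L$, we get $\|\beta-b\|^2=\|\beta\|^2-v_n\lesssim1/n$. □

Let $\mathcal S$ be the space of operators $\Sigma^{-1}\Delta$ with $\Delta(x,x')=\delta(x-x')$ for an even function $\delta$. Its dimension is $O(n)$.

**Lemma 3.2.** *For $A\in\mathcal S$, we have $\|Ab\|\lesssim n^{-1/2}\|A\|_2$.*

*Proof.* By Lemma 3.1 it suffices to show that
$$|\langle y,A\beta\rangle|\lesssim n^{-1/2}\|A\|_2\|y\|,\qquad y\in\mathbb R^X. \tag{3.2}$$
Let $\tau=1/r_D$. Take a finite smooth partition of unity on $\bar D$, each member $\chi$ being supported in a ball $z_0+B(\tau)$ with $z_0\in D$. The inequality $f(\omega-\omega')\le(1+|\omega'|/\theta)^{2s}f(\omega)$ and Minkowski's inequality give
$$\|\chi(\cdot/m)y\|\le\|y\|\int|\tilde\chi(\omega)|(1+|\omega|/\theta_0)^sd\omega\lesssim\|y\|,$$
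where $\tilde\chi$ is the Fourier transform of $\chi$. We may thus assume that $y$ is supported in $m(z_0+B(\tau))$.

Let $T=\Gamma\cap m(-\tau z_0+B(\tau))$, so that $|T|\asymp n$. By convexity of $D$, for $z\in T$ the translates $y^z$ and $\beta^z$ by $z$ are supported in $X$. Also $\langle y^z,A\beta^z\rangle=\langle y,A\beta\rangle$. Summing over $z$ and applying Cauchy–Schwarz in the Hilbert–Schmidt norm,
$$|T|^2\langle y,A\beta\rangle^2\le\|A\|_2^2\sum_{z,z'\in T}\langle y^z,y^{z'}\rangle\langle\beta^z,\beta^{z'}\rangle .$$
The Gram matrix of the $y^z$ has trace $|T|\,\|y\|^2$. That of the $\beta^z$ has operator norm at most $\sup\tilde\beta^2F\lesssim1$. This proves (3.2). □

For non-random $C'$, Lemmas 2.4 and 3.2 give $L_n=\|w\|^2/v_n\lesssim1/n$. To deal with random $C'$, we introduce on $\mathcal S$ the random seminorm
$$[A]=\big(n\langle Ab,\xi\rangle^2+\|A\xi\|^2\big)^{1/2}.$$
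The same two lemmas show that, for every stationary $C'$ with $\varrho_n(C')\le K$,
$$|\mathcal Z_n'-\mathcal Z_n|\lesssim n^{-1/2}[A]. \tag{3.3}$$

For a subspace $V\subset\mathcal S$, let $\Xi(V)$ be the supremum of $[A]$ over $A\in V$ with $\|A\|_2\le1$. Lemma 3.2 implies that $E[A]^2\lesssim\|A\|_2^2$, and that $\Xi(V)$ is a Lipschitz function of $\xi$ with bounded constant. Expanding in an orthonormal basis of $V$ and using Gaussian concentration, we obtain
$$E\,\Xi(V)^2\lesssim\dim V,\qquad \mathbb P\{\Xi(V)>c_1(\sqrt{\dim V}+t)\}\le e^{-t^2}\quad(t\ge0), \tag{3.4}$$
for a constant $c_1$. If $D_n$ denotes the number of distinct distances in $X$, then (3.3) and (3.4) give
$$W_n^{\rm st}(K)\lesssim1,\qquad W_n^{\rm iso}(K)\lesssim D_n/n. \tag{3.5}$$

For most lattices the second bound is useless, and we must exploit positive definiteness. Let $d\ge2$, and let $\Omega(t)$ be the average of $\cos(tu_1)$ over unit vectors $u$. Then
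$$|\Omega(t)|+|\Omega'(t)|\lesssim(1+t)^{-(d-1)/2}. \tag{3.6}$$
Put $\eta=1/(2r_Dm)$, let $M_l$ have entries $\Omega(l\eta|x-x'|)$, and write $A_l=\Sigma^{-1}M_l$ for $l=0,1,\dots$. The next proof uses Maurey's empirical method, in a localised form close to that of Bellec (2019).

**Lemma 3.3.** *Let $d\ge2$ and $p\ge m^{3/2}$. Suppose that a subspace $V\subset\mathcal S$ contains $I$ and all $A_l$ with $l\le p$. Suppose also that the Hilbert–Schmidt distance $\sigma_l$ from $A_l$ to $V$ satisfies $\sigma_l^2\lesssim p(p/l)^{1/2}$ for $l>p$. Then*
$$W_n^{\rm iso}(K)\lesssim(p+\dim V)/n .$$

*Proof.* Let $C'$ be isotropic with $\varrho_n(C')\le K$. By Schoenberg (1938), $C'(x)=\int\Omega(\rho|x|)\,\mu(d\rho)$ for a positive measure $\mu$ on $[0,\infty)$. Its total mass is $C'(0)\lesssim m^{2s}$.

Let $y$ be a fixed finite difference of order $k\ge s$ along a lattice vector. Then $y^T\Sigma'y\le e^K\|y\|^2\lesssim1$. The average of $|\tilde y|^2$ over the sphere of radius $\rho>0$ is positive and continuous in $\rho$, and tends to $|y|^2$ as $\rho\to\infty$. Hence $\mu[1,\infty)\lesssim1$.

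Expand $\chi(t)e^{iut}$ in a Fourier series, where $\chi$ is smooth, even, supported in $(-\pi,\pi)$ and equal to $1$ on $[-1,1]$. This gives a real Schwartz function $\kappa$ with $\cos ut=\sum_{l\in\mathbb Z}\kappa(u-l)\cos lt$ for $|t|\le1$. It follows that $\Sigma'=\sum_{l\ge0}c_lM_l$, where
$$c_l=\int\{\kappa(\rho/\eta-l)+\kappa(\rho/\eta+l)\}\,\mu(d\rho),\qquad l\ge1 .$$
The rapid decay of $\kappa$ disposes of the frequencies $\rho<1$, so that $\sum_{l>p}|c_l|\lesssim1$. Thus
$$A=A^0+\sum_{l>p}c_lB_l,$$
where $A^0\in V$ and $B_l$ is the component of $A_l$ orthogonal to $V$.

Put $w_l=(l/p)^{1/2}$. Form an auxiliary random set $J$ by including each $l>p$ independently with probability $\pi_l=\min(1,p|c_l|/w_l)$. Define
$$A_J=A^0+\sum_{l\in J}\frac{c_l}{\pi_l}B_l,\qquad k(J)=\dim V+2p+\sum_{l\in J}w_l .$$
The set $J$ is almost surely finite, $E_JA_J=A$, and
$$E_J\|A_J\|_2^2\le\|A\|_2^2+\sum_{l>p}\frac{|c_l|w_l\sigma_l^2}{p}\lesssim1,\qquad E_Jk(J)\lesssim p+\dim V .$$

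The space $V_J$ spanned by $V$ and the $B_l$, $l\in J$, contains $A_J$ and has dimension at most $k(J)$. Summing over all finite sets $J$,
$$\sum_Je^{-k(J)}\le\exp\Big(-2p+\sum_{l>p}e^{-w_l}\Big)\le1 .$$
By (3.4) and a union bound, $\Xi^*=\sup_J\Xi(V_J)/k(J)^{1/2}$ satisfies $E\,\Xi^{*2}\lesssim1$. This random variable does not depend on $C'$. Finally, by convexity,
$$[A]\le E_J[A_J]\le\Xi^*E_J\{k(J)^{1/2}\|A_J\|_2\}\lesssim\Xi^*(p+\dim V)^{1/2},$$
and (3.3) completes the proof. □

**Lemma 3.4.** *If $d\ge2$, then $W_n^{\rm iso}(K)\lesssim m^2/n$. If $d=2$ and $N(r)=o(r^2)$, then $W_n^{\rm iso}(K)\to0$.*

*Proof.* Let $V$ be spanned by $I$, $\Sigma^{-1}$ and the $A_l$ with $l\le p$. Applying (2.4) and (3.6) to the off-diagonal part of $M_l$,
$$\sigma_l^2\lesssim n\sum_{0<|x|\le2r_Dm}(l\eta|x|)^{-(d-1)}\lesssim m^2(m^2/l)^{d-1}, \tag{3.7}$$
the sum being over lattice points. Lemma 3.3 with $p=m^2$ gives the first claim.

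Now let $d=2$ and fix a small $\varepsilon>0$. Enlarge $V$ by all elements of $\mathcal S$ for which $\delta(x)$ is a function of $\lfloor|x|^2/\varepsilon\rfloor$. This adds $O(N(2r_Dm)/\varepsilon)$ dimensions. By (3.6), rounding $|x|^2$ down to a multiple of $\varepsilon$ changes $\Omega(\rho|x|)$, for $x\neq0$, by at most a constant times
$$(\rho|x|)^{-1/2}\min(1,\varepsilon\rho/|x|).$$
The squares of these bounds sum over $\Gamma\setminus\{0\}$ to $O(\varepsilon)$, uniformly in $\rho$. Hence $\sigma_l^2\lesssim\varepsilon m^2$.

The geometric mean of this bound and (3.7) is $\varepsilon^{1/2}m^3l^{-1/2}$, so Lemma 3.3 applies with $p=\varepsilon^{1/3}m^2$. It gives
$$W_n^{\rm iso}(K)\lesssim\varepsilon^{1/3}+\frac{N(2r_Dm)}{\varepsilon m^2},$$
with a constant independent of $\varepsilon$. Let $m\to\infty$ and then $\varepsilon\to0$. □

## 4. CONSTRUCTION OF INEFFICIENT ISOTROPIC ESTIMATORS

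We shall perturb $C$ on thin spherical shells, with coefficients read off from the data. The difficulty is to keep the result positive definite. We do so by projecting a Gaussian vector onto a convex set of not too small measure, a device used in discrepancy theory by Rothvoss (2017).

Two facts about the standard Gaussian measure $\gamma$ on $\mathbb R^p$ are needed. For closed symmetric convex sets, $\gamma(\mathcal K\cap\mathcal K')\ge\gamma(\mathcal K)\gamma(\mathcal K')$ (Royen 2014). For any closed set, $\int\exp(\operatorname{dist}(u,\mathcal K)^2/4)\,\gamma(du)\le1/\gamma(\mathcal K)$ (Maurey 1991).

Let $k(j)$ be the number of $x\in\Gamma$ with $\lfloor|x|^2\rfloor=j$.

**Lemma 4.1.** *Let $d\ge2$. Let $S$ be a set of $p\ge1$ integers in $[9m^2,36m^2]$ such that*
$$k(j)\ge\Lambda m^{d-2}\quad(j\in S),\qquad \Lambda\gtrsim\log(100m^2/p). \tag{4.1}$$
*Then for every $K>0$ there is an isotropic estimator, depending only on contrasts, with $\varrho_n(\hat C_n)\le K$ for all samples and*
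$$E|\hat{\mathcal Z}_n-\mathcal Z_n|\gtrsim(p/n)^{1/2}.$$

*Proof.* Passing to a residue class, we may assume that the elements of $S$ differ by at least $3$. Let $\phi$ be smooth, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. The functions $\phi_j(x)=\phi(|x|^2-j)$, $j\in S$, have disjoint supports. Define
$$\delta_j=\phi_j\Big/\Big(\sum_{x\in\Gamma}\phi_j(x)^2\Big)^{1/2},\qquad \delta_u=(np)^{-1/2}\sum_{j\in S}u_j\delta_j\quad(u\in\mathbb R^S).$$
Let $\Delta_j$ be the matrix of $\delta_j$ on $X$, and $A_u\in\mathcal S$ the operator corresponding to $\delta_u$. By (2.4),
$$\|A_u\|_2\lesssim p^{-1/2}|u|. \tag{4.2}$$

*Step 1: the linear term.* We have $\langle A_ub,\xi\rangle=(np)^{-1/2}u^T\zeta$, where $\zeta_j=\xi^T\Delta_jb$. By Lemma 3.2 and (4.2), the covariance matrix of $\zeta$ has bounded operator norm. We claim that $\operatorname{var}\zeta_j\gtrsim1$.

In this step we regard $\delta_j$ as a unit vector on $\Gamma$. The convolution $y=\delta_j*\beta$ belongs to $\mathcal L$, and $\|y\|\lesssim1$ by Lemma 3.1. Since $\operatorname{var}\zeta_j\ge(y^T\Delta_jb)^2/\|y\|^2$, it suffices to bound $y^T\Delta_jb$ from below.

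The support of $\delta_j$ has $O(m^{d-1})$ lattice points, so
$$|y^T\Delta_j(b-\beta)|\le|y|\,|b-\beta|\sum_x|\delta_j(x)|\lesssim m^{-1/2}.$$
The main term is $y^T\Delta_j\beta=\int_{\mathbb T}\tilde\delta_j^2\tilde\beta^2$. Fix a non-zero $e\in\Gamma$. Each line $x+\mathbb Ze$ meets the support of $\delta_j$ in a bounded number of points, because $|x+te|^2$ is a quadratic in $t$ with leading coefficient $|e|^2$. Therefore
$$1\lesssim|\delta_j-\delta_j(\cdot-e)|^2=\int_{\mathbb T}\tilde\delta_j^2\,|1-e^{i\omega\cdot e}|^2 .$$
A fixed proportion of $\int_{\mathbb T}\tilde\delta_j^2=1$ thus lies outside a fixed neighbourhood of $0$, and there $\tilde\beta\gtrsim1$. The claim follows.

*Step 2: a convex set of coefficients.* We now regard $\delta_u$ as a radial function on $\mathbb R^d$, and its transform as a function of $\rho=|\omega|$. Put
$$h(\rho)=m^{-1}(1+m\rho)^{-(d-1)/2}(1+\rho/m)^{-d-2}.$$
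The function $\phi_j$ lives on a shell of radius $\asymp m$ and volume $O(m^{d-2})$. Its $i$th iterated Laplacian is radial and $O(m^{2i})$. Using (3.6) directly for $\rho\le m$, and after integration by parts for $\rho>m$, we find
$$|\tilde\phi_j(\rho)|+m^{-1}|\tilde\phi_j'(\rho)|\lesssim m^{d-1}h(\rho).$$
Let $u$ be standard Gaussian. By (4.1), $\tilde\delta_u(\rho)$ and $m^{-1}\tilde\delta_u'(\rho)$ have standard deviations $O(\Lambda^{-1/2}h(\rho))$. Hence the supremum of $|\tilde\delta_u|$ over $I_l=[l/m,(l+1)/m]$ has mean $O(\Lambda^{-1/2}h(l/m))$.

For a large constant $T$, define
$$\mathcal K_l=\Big\{u:\sup_{I_l}|\tilde\delta_u|\le T(1+l/m^2)h(l/m)\Big\},\qquad \mathcal K=\{|u|\le Tp^{1/2}\}\cap\bigcap_{l\ge0}\mathcal K_l .$$
Gaussian concentration gives $\gamma(\mathcal K_l^c)\le\exp\{-cT^2\Lambda(1+l/m^2)^2\}$ for some $c>0$. These probabilities sum to $O(m^2e^{-cT^2\Lambda})$. Given $\varepsilon>0$, condition (4.1) lets us fix $T$ so that this sum and $\gamma\{|u|>Tp^{1/2}\}$ are both at most $\varepsilon p$, and each individual probability is at most $1/2$. Royen's inequality then gives $\gamma(\mathcal K)\ge e^{-4\varepsilon p}$. By Maurey's and Jensen's inequalities,
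$$E\operatorname{dist}(u,\mathcal K)^2\le16\varepsilon p. \tag{4.3}$$

Let $\zeta'$ be a fixed positive multiple of $\zeta$ with covariance matrix at most the identity. Adding an independent Gaussian vector to $\zeta'$ makes it standard, and $\operatorname{dist}(\cdot,\mathcal K)^2$ is convex. So (4.3) also holds for $\zeta'$. Let $u^*$ be the point of $\mathcal K$ nearest to $\zeta'$. By Step 1, $E|\zeta'|^2\asymp p$, and for small enough $\varepsilon$,
$$E\,u^{*T}\zeta'\ge E|\zeta'|^2-4(\varepsilon p\,E|\zeta'|^2)^{1/2}\gtrsim p. \tag{4.4}$$

*Step 3: positive definiteness.* Take $\psi$ as in Section 2, with $a$ the minimum distance of $\Gamma$, and put
$$\Psi(x)=\sum_{i\ge0}\min(2^i/m,\,m/2^i)\,\psi(2^ix).$$
Then $\Psi(0)\le4$, and $\Psi-\Psi(0)\psi$ vanishes on $\Gamma$. Keeping one term of $\tilde\Psi$, with $2^i\asymp1+\rho$, we get
$$\tilde\Psi(\rho)\gtrsim(1+\rho)^{-d}\min\Big(\frac{1+\rho}m,\frac m{1+\rho}\Big)\gtrsim(1+\rho/m)h(\rho).$$
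For $\rho\le m$ the last step follows from $(1+\rho)^2\lesssim1+m\rho$. For $\rho>m$ it follows from $m\rho>m^2$.

There is thus a constant $c_2$ with $|\tilde\delta_u|\le c_2\tilde\Psi$ for all $u\in\mathcal K$. For a small constant $\tau>0$, define
$$\hat C_n=\big(C-\tau c_2\Psi(0)\psi\big)+\tau\big(c_2\Psi+\delta_{u^*}\big).$$
Both brackets have non-negative integrable radial spectral densities. Hence $\hat C_n$ is a continuous isotropic covariance function. On $\Gamma$ it equals $C+\tau\delta_{u^*}$, so $A=\tau A_{u^*}$ and $\|A\|_2\lesssim\tau$. In particular $\varrho_n(\hat C_n)\le K$ for small $\tau$.

By (4.4), $E\langle Ab,\xi\rangle\gtrsim\tau(p/n)^{1/2}$. The operators $A_u$ form a space $V$ of dimension at most $p$. By Lemma 3.2, the right hand side of (2.5) is $O(\tau^2n^{-1/2}\Xi(V))$, which has mean $O(\tau^2(p/n)^{1/2})$ by (3.4). For small $\tau$ the linear term dominates. □

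It remains to find the sets $S$.

**Lemma 4.2.** *There are sets $S$ satisfying (4.1) with $p\asymp m^2$ if $d\ge3$, or if $d=2$ and $\Gamma$ is Diophantine. If $d=2$ and $\Gamma$ is rational, there are such sets with $p\asymp m^2/\sqrt{\log m}$, and $D_n\lesssim m^2/\sqrt{\log m}$.*

*Proof.* The form $Q(x,x')=|x|^2-|x'|^2$ on $\Gamma\times\Gamma$ has signature $(d,d)$. In the first two cases, the number of lattice points in a ball of radius $r$ with $|Q|<1$ is $O(r^{2d-2})$.

For $d\ge3$ this is Theorem 2.3 of Eskin, Margulis & Mozes (1998), which gives the bound $O(r^{p_++p_--2})$ for every non-degenerate indefinite form of signature $(p_+,p_-)$ with $p_+\ge3$. For $d=2$ we use Theorem 1.3 of Eskin, Margulis & Mozes (2005). It applies to forms of signature $(2,2)$ that are not extremely well approximable, that is, not within $t^{-\nu}$ of $1/t$ times an integral form for arbitrarily large $\nu$ and some $t\ge2$. The Diophantine condition ensures this. The theorem gives the order $r^2$ for the points outside the rational isotropic planes. As shown in the same paper, an irrational form has at most four such planes, and each contributes $O(r^2)$.

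Summing over $j\in[9m^2,36m^2]$, we therefore have $\sum k(j)\asymp m^d$ and $\sum k(j)^2\lesssim m^{2d-2}$. By the Paley–Zygmund inequality, $k(j)\gtrsim m^{d-2}$ for $\gtrsim m^2$ values of $j$.

Now let $\Gamma$ be planar and rational. A positive definite integral binary form represents asymptotically a constant times $t/\sqrt{\log t}$ integers up to $t$ (Bernays 1912). This gives the bound on $D_n$.

Moreover, $\Gamma$ is similar to a lattice in an imaginary quadratic field, and so contains a similar copy of its ring of integers $\mathcal O$. Thus, for some $\lambda\ge1$, every element of $\mathcal O$ of norm $\ell$ gives a point of $\Gamma$ with $|x|^2=\lambda\ell$. By Bernays' theorem, there are $\asymp m^2/\sqrt{\log m}$ norms $\ell$ with $\lfloor\lambda\ell\rfloor\in[9m^2,36m^2]$. It suffices to show that almost all of them are attained $\gtrsim\log\log m$ times.

Let $\nu(\ell)$ be the number of split primes dividing $\ell$. Put $g(\ell)=2^{-\nu(\ell)}$ if $\ell$ is the norm of an ideal, and $g(\ell)=0$ otherwise. For multiplicative functions with $0\le g\le1$, Halberstam & Richert (1979) give
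$$\sum_{\ell\le t}g(\ell)\lesssim\frac t{\log t}\exp\Big(\sum_{q\le t,\ q\text{ prime}}\frac{g(q)}q\Big).$$
Half of the primes split, so the right hand side is $O(t(\log t)^{-3/4})$. Hence only $o(t/\sqrt{\log t})$ norms $\ell\le t$ have $\nu(\ell)\le\frac14\log\log t$.

Let $\alpha\in\mathcal O$ have norm $\ell$. For each split prime dividing $\ell$, choose a prime ideal above it that divides $\alpha$. Arrange these ideals in $\lfloor\nu(\ell)/H\rfloor$ disjoint groups of size $H$, the class number. By the pigeonhole principle, each group has a non-empty subset with principal product. Replacing that product by its conjugate in the factorisation of $(\alpha)$ gives another principal ideal of norm $\ell$, and different groups give different ideals. So at least $\lfloor\nu(\ell)/H\rfloor$ elements have norm $\ell$. Thus (4.1) holds with $\Lambda\asymp\log\log m$. □

*Proof of Theorem 2.2.* The upper bounds follow from (3.5), Lemma 3.4 and the bound on $D_n$ in Lemma 4.2. The non-random case was treated after Lemma 3.2.

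Theorem 2.3(ii), with $\varepsilon$ a small multiple of $n^{-1/2}$, gives $W_n^{\rm st}(K)\gtrsim1$. Its hypothesis on $v_n$ holds by Lemma 3.1. This also covers isotropic estimators for $d=1$, where the two classes coincide. The other lower bounds follow from Lemmas 4.1 and 4.2. □

*Proof of Theorem 2.1.* For $d=1$ we have $N(r)\asymp r$, so (a) fails. For $d\ge2$, Lemma 3.4 shows that (a) implies (b). To deduce (c) from (b), replace $\hat C_n$ by $C$ on the event $\varrho_n(\hat C_n)>K$ and take $K$ large.

Suppose that (a) fails. Then $d\le2$, since $N(r)\le r^2+1$. If $d=2$, there are infinitely many $m$ for which $\gtrsim m^2$ integers $j\in[9m^2,36m^2]$ have $k(j)\ge1$. Otherwise, summing over dyadic ranges would give (a). Lemma 4.1 for $d=2$, and Theorem 2.3(ii) for $d=1$, provide an estimator with $\varrho_n\le K$ and $E|\hat{\mathcal Z}_n-\mathcal Z_n|\gtrsim1$ along a subsequence.

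This estimator depends only on contrasts, so it violates (2.3). By (3.5), $\hat{\mathcal Z}_n-\mathcal Z_n$ has bounded second moment. It is therefore uniformly integrable and cannot tend to zero in probability. □

*Remark 4.1.* The loss need not take the form of a bias. Both $\operatorname{sign}G$ and $u^*$ are odd functions of the data. Multiplying them by the sign of $Z(x_1)-Z(x_2)$ makes $\hat C_n$ even, and hence $\hat{\mathcal Z}_n$ unbiased. It changes neither $|\langle Ab,\xi\rangle|$ nor the bounds on the remainder in (2.5).

## 5. EXAMPLES

**Example 5.1. Rectangular grids.** Consider a planar grid with cells of sides $1$ and $\tau$. If $\tau^2$ is rational, every contiguous isotropic estimator is efficient in the sense of Theorem 2.1(c), and the largest loss is of order $(\log n)^{-1/2}$. The same holds for the equilateral triangular grid.

If $\tau^2$ is irrational and algebraic, for instance $\tau=2^{1/4}$, the lattice is Diophantine by Liouville's theorem, and the largest loss stays bounded away from zero. Both kinds of $\tau$ are dense. For a grid in three dimensions the distinction disappears, and the largest loss is of order $n^{-1/3}$ whatever the shape of the cells.

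**Example 5.2. Exponential covariance functions.** Example 4.2 of Putter & Young (2001) has $d=1$, $s=1$ and equally spaced sites, with $x_0$ at one end. In our units $v_n\le E(Z(1)-Z(0))^2\lesssim1$, so Theorem 2.3(ii) applies. With $\varepsilon=n^{-1/2}$ it yields an estimator that satisfies their conditions (3.15) and (3.16) for every sample, and yet violates (2.3).

Their theorem is stated for a single infinite sequence of sites. To meet that requirement, take the dyadic rationals of $(0,1]$ level by level, with $x_0=0$. Use our estimator whenever a level is complete, and $C$ otherwise. The kriging variance of the unscaled process tends to zero, so all their hypotheses hold while the conclusion fails. By Theorem 2.3(i), a uniform relative spectral error $o(n^{-1/2})$ restores efficiency for every design.

**Example 5.3. Prediction off the grid.** We placed $x_0$ on the lattice because otherwise even non-random contiguous errors can matter. Let the observations be on $\mathbb Z^2\cap mD$ and let $x_0=(1/3,1/3)$. Take $\psi_1$ like $\psi$, but positive exactly on $|x|<1$. For small $\tau>0$,
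$$C'(x)=C(x)-\tau\psi_1(x)+\tau\psi_1(3x)$$
is an isotropic covariance function. It alters only the covariances between $x_0$ and the four corners of its cell, so $\varrho_n(C')\lesssim\tau$.

Let $y$ be the finite difference of order $k\ge s$ on $(0,0),(-1,0),\dots,(-k,0)$. Then $\|y\|\lesssim1$ and $|\langle y,Ab\rangle|=\tau\psi_1(x_0)$, so $\|w\|\gtrsim1$ in Lemma 2.4. Polynomial interpolation from nearby sites gives $v_n\lesssim1$. Hence $L_n\gtrsim1$. Up to translation, this is the configuration of the fixed point $(1/3,1/3)$ in the nested grids of spacing $4^{-j}$ on the unit square.

## 6. ESTIMATION OF PREDICTION ERROR

The error reported in practice is $\hat v_n$, the kriging variance computed as though $\hat C_n$ were true. It gives no warning of the losses described above.

**Lemma 6.1.** *For a lattice design and a stationary estimator with $\varrho_n(\hat C_n)\le K$, we have $|\hat v_n/v_n-1|\lesssim n^{-1/2}$ for every sample. If the estimator depends only on contrasts, then*
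$$\frac{E(\hat{\mathcal Z}_n-Z(x_0))^2}{\hat v_n}=(1+L_n)\big(1+O(n^{-1/2})\big).$$

*Proof.* In the notation of Lemma 2.4,
$$\hat v_n=\langle b-w,(I+A)(b-w)\rangle=v_n+\langle Ab,b\rangle-\langle Ab,w\rangle .$$
By Lemma 3.2, both $\|Ab\|$ and $\|w\|$ are $O(n^{-1/2})$. The second claim follows because the ratio in (2.3) equals $1+L_n$. □

For such estimators, then, $\hat v_n$ estimates the error of the theoretical predictor accurately. It is consistent for the error of the predictor actually used exactly when $L_n\to0$.

## REFERENCES

Bellec, P. C. (2019), 'Localized Gaussian width of M-convex hulls with applications to Lasso and convex aggregation', *Bernoulli* **25**, 3016–3040.

Bernays, P. (1912), *Über die Darstellung von positiven, ganzen Zahlen durch die primitiven, binären quadratischen Formen einer nicht-quadratischen Diskriminante*, Dissertation, Göttingen.

Castruccio, S. (2026), 'Efficient estimation for Gaussian fields under infill asymptotics: a unified theory', arXiv:2612.19977.

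Cleveland, W. S. (1971), 'Projection with the wrong inner product and its application to regression with correlated errors and linear filtering of time series', *Ann. Math. Statist.* **42**, 616–624.

Erdős, P. (1946), 'On sets of distances of n points', *Amer. Math. Monthly* **53**, 248–250.

Eskin, A., Margulis, G. & Mozes, S. (1998), 'Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture', *Ann. of Math.* **147**, 93–141.

Eskin, A., Margulis, G. & Mozes, S. (2005), 'Quadratic forms of signature (2,2) and eigenvalue spacings on rectangular 2-tori', *Ann. of Math.* **161**, 679–725.

Halberstam, H. & Richert, H.-E. (1979), 'On a result of R. R. Hall', *J. Number Theory* **11**, 76–89.

Kaufman, C. G. & Shaby, B. A. (2013), 'The role of the range parameter for estimation and prediction in geostatistics', *Biometrika* **100**, 473–484.

Kirchner, K. & Bolin, D. (2022), 'Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces', *Ann. Statist.* **50**, 1038–1065.

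Maurey, B. (1991), 'Some deviation inequalities', *Geom. Funct. Anal.* **1**, 188–197.

Putter, H. & Young, G. A. (2001), 'On the effect of covariance function estimation on the accuracy of kriging predictors', *Bernoulli* **7**, 421–438.

Rothvoss, T. (2017), 'Constructive discrepancy minimization for convex sets', *SIAM J. Comput.* **46**, 224–234.

Royen, T. (2014), 'A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions', *Far East J. Theor. Stat.* **48**, 139–145.

Schoenberg, I. J. (1938), 'Metric spaces and completely monotone functions', *Ann. of Math.* **39**, 811–841.

Stein, M. L. (1988), 'Asymptotically efficient prediction of a random field with a misspecified covariance function', *Ann. Statist.* **16**, 55–63.

Stephenson, W. T., Ghosh, S., Nguyen, T. D., Yurochkin, M., Deshpande, S. K. & Broderick, T. (2022), 'Measuring the robustness of Gaussian processes to kernel choice', *Proceedings of AISTATS*; arXiv:2106.06510.

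Zimmerman, D. L. & Cressie, N. (1992), 'Mean squared prediction error in the spatial linear model with estimated covariance parameters', *Ann. Inst. Statist. Math.* **44**, 27–43.
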